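\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Minimal penalties and sharp moment conditions\\ for count time series model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study model selection by penalized Poisson quasi-likelihood for stationary ergodic multivariate count series. The conditional mean is identifiable, bounded away from zero, smooth in the parameter, and Lipschitz in the past with coefficients $O(k^{-\gamma})$, $\gamma>3/2$. The distribution is otherwise arbitrary, with a finite moment of order $r>1$. For interior parameters, the BIC is consistent on this whole class if and only if $r\ge(3+\sqrt5)/2$, and the same threshold holds for the $\sqrt n$-asymptotic normality of the estimator. If non-negativity constraints may be active, as in INARCH order selection, the threshold for the BIC is $2+\sqrt2$. Below these values we characterize the deterministic sublinear penalties that are consistent on the whole class. The minimal order is $n^{(3r-1-r^2)/r^2}$ for interior parameters. With active constraints, it is $n^{(4r-2-r^2)/r^2}$ for $r\geq2$ and $n^{1/r}\log\log n$ for $r<2$.

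\section{Introduction}\label{sec_intro}

The Poisson quasi-likelihood is widely used for count time series because it only requires a model for the conditional mean. The rest of the distribution is usually restricted by a moment condition alone. This paper determines how large a model selection penalty must be, as a function of the number of moments.

\medskip

Let $Y=(Y_t)_{t\in\Z}$ take its values in $\N_0^{d_y}$, where $\N_0=\{0,1,\ldots\}$, and let $\F_t=\sigma(Y_t,Y_{t-1},\ldots)$. We work in the class $\mathcal{MOD}$ of Diop and Kengne (2021) and Kengne (2022), defined by
\begin{equation}\label{model}
\E(Y_t\mid\F_{t-1})=\lambda_t(\theta^*),\qquad \lambda_t(\theta):=f_\theta(Y_{t-1},Y_{t-2},\ldots),
\end{equation}
where $f_\theta$ is known and $\theta^*$ lies in a compact set $\Theta\subset\R^d$. The selection problem is as follows:
\begin{itemize}
\item a model is a set $m\subseteq\{1,\ldots,d\}$, with non-empty parameter space $\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin m\}$;
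\item the collection $\mathcal M$ of candidates contains the true model $m^*=\{i:\theta_i^*\neq0\}$.
\end{itemize}
Given $Y_1,\ldots,Y_n$, put $\widehat\lambda_t(\theta)=f_\theta(Y_{t-1},\ldots,Y_1,0,\ldots)$ and
\[
\widehat\Phi_n(\theta)=\sum_{t=1}^n\sum_{a=1}^{d_y}\big(\widehat\lambda_{t,a}(\theta)-Y_{t,a}\log\widehat\lambda_{t,a}(\theta)\big),\qquad
\widehat\theta(m)=\underset{\theta\in\Theta(m)}{\operatorname{argmin}}\ \widehat\Phi_n(\theta).
\]
The selected model is
\begin{equation}\label{crit}
\widehat m=\widehat m_n=\underset{m\in\mathcal M}{\operatorname{argmin}}\ \widehat C(m),\qquad \widehat C(m)=\widehat\Phi_n(\widehat\theta(m))+\kappa_n|m|.
\end{equation}
Throughout, $(\kappa_n)$ is deterministic, non-negative and $o(n)$. The BIC corresponds to $\kappa_n=\frac12\log n$. Weak consistency means $P(\widehat m=m^*)\to1$, and strong consistency means $\widehat m\to m^*$ a.s.

\medskip

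For regular models with a square integrable score, weak consistency requires $\kappa_n\to\infty$, and the critical order for strong consistency is $\log\log n$; see Hannan and Quinn (1979), Sin and White (1996) and, for general contrasts, Kengne (2022). For counts, Ahmad and Francq (2016) and Diop and Kengne (2020) take the square integrability of the score as a hypothesis. Diop and Kengne (2021) derive it, together with the asymptotic normality of the estimator, from Lipschitz conditions on $f_\theta$ and four moments of $Y_t$. Section 4 of Kengne (2022) states that under the same Lipschitz conditions and a moment of order $1+\epsilon$, every diverging penalty is weakly consistent. In GARCH models, it is known that heavy-tailed innovations slow down the quasi-likelihood estimator (Hall and Yao (2003), Mikosch and Straumann (2006)), and that zero coefficients call for additional moments (Francq and Zako\"ian (2007)). To our knowledge, neither the exact moment condition nor the minimal penalty has been found for the class (\ref{model}).

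\medskip

We obtain the following results under the assumptions (\textbf{H1})--(\textbf{H4}) of Section 2. The lower bounds are worst-case statements over the processes satisfying these assumptions.
\begin{itemize}
\item[(i)] For an interior $\theta^*$, the above statement of Kengne (2022) is true if and only if $\epsilon\ge(1+\sqrt5)/2$. The four moments required by Diop and Kengne (2021) can be lowered to $(3+\sqrt5)/2\approx2.618$, and no further.
\item[(ii)] When non-negativity constraints may be active, the threshold for model selection is $2+\sqrt2\approx3.414$. In particular, the BIC can fail to choose between a constant mean and an INARCH(1) mean for a Markov chain with three finite moments.
\item[(iii)] For every $r>1$ below these thresholds, we give a necessary and sufficient condition on $(\kappa_n)$ for consistency on the whole class. It is the same for weak and strong consistency.
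\item[(iv)] Neither threshold can be lowered by using least squares, or the negative binomial or exponential quasi-likelihood.
\end{itemize}

Section 2 gives the assumptions and the main theorems. Section 3 presents the examples behind the lower bounds, and Section 4 extends them to other contrasts. All proofs are in Section 5.

\section{Assumptions and asymptotic results}

\subsection{Assumptions}

We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm, and $\partial^i$ for the derivative of order $i$ in $\theta$. Let $r>1$.
\begin{enumerate}
\item[(\textbf{H1}):] $Y$ is stationary and ergodic, satisfies (\ref{model}), and $\E\|Y_0\|^r<\infty$.
\item[(\textbf{H2}):] Each component $f_{\theta,a}(y)$ is measurable in $y$ and twice continuously differentiable in $\theta\in\Theta$. There are $\alpha_k=O(k^{-\gamma})$, with $\gamma>3/2$, such that for $i=0,1,2$ and all $y,y'$,
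\[
\sup_{\theta\in\Theta}\|\partial^if_{\theta,a}(y)-\partial^if_{\theta,a}(y')\|\le\sum_{k\ge1}\alpha_k\|y_k-y_k'\|.
\]
\item[(\textbf{H3}):] There is $\underline c>0$ with $f_{\theta,a}(y)\ge\underline c$ for all $\theta,a,y$. If $\lambda_0(\theta)=\lambda_0(\theta^*)$ a.s., then $\theta=\theta^*$. If $u\in\R^d$ and $u^T\partial\lambda_{0,a}(\theta^*)=0$ a.s.\ for all $a$, then $u=0$.
\item[(\textbf{H4}):] There are $\delta\in(0,1]$ and $J\subseteq\{1,\ldots,d\}$ such that
\[
\{\theta-\theta^*:\theta\in\Theta,\ \|\theta-\theta^*\|\le\delta\}=U:=\{u:\|u\|\le\delta,\ u_i\ge0\text{ for }i\in J\}.
\]
\end{enumerate}
We call $(Y,f,\Theta,\theta^*,\mathcal M)$ a \emph{configuration}. Let $\mathcal B(r)$ be the class of configurations, of any dimensions, that satisfy (\textbf{H1})--(\textbf{H4}). Let $\mathcal I(r)\subset\mathcal B(r)$ be the subclass where $J=\emptyset$, that is, where $\theta^*$ is interior to $\Theta$.

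\begin{rmrk}\rm
The class $\mathcal I(1+\epsilon)$ corresponds to Section 4 of Kengne (2022), with the polynomial form of its memory condition. That paper also asks that $f_\theta$ be a contraction. Our upper bounds do not need this, and our examples satisfy it. The class $\mathcal B(r)$ covers the usual INARCH($p$) model, in which a superfluous coefficient lies on the boundary of its range.
\end{rmrk}

\subsection{Asymptotic results}

We attach the index $s=1/2$ to the class $\mathcal I(r)$ and the index $s=1$ to the class $\mathcal B(r)$, and we set
\begin{equation}\label{exponents}
p_s(r)=\frac{r^2}{r+s(r-1)},\qquad \beta_s(r)=\frac2{p_s(r)}-1,\qquad r_s=1+s+\sqrt{1+s^2}.
\end{equation}
Then $1<p_s(r)<r$, and $p_s(r)\ge2$ if and only if $r\ge r_s$. Explicitly,
\[
r_{1/2}=\frac{3+\sqrt5}2,\quad \beta_{1/2}(r)=\frac{3r-1-r^2}{r^2},\qquad r_1=2+\sqrt2,\quad \beta_1(r)=\frac{4r-2-r^2}{r^2}.
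\]
For $1<r<r_s$, define
\[
a_n(r,s)=\begin{cases} n^{1/r}\log\log n&\text{if }s=1\text{ and }r<2,\\ n^{\beta_s(r)}&\text{otherwise.}\end{cases}
\]
The first theorem identifies $a_n(r,s)$ as the minimal penalty.

\begin{thm}\label{th_main}
Let $r>1$, and let $(\mathcal C,s)$ be either $(\mathcal I(r),1/2)$ or $(\mathcal B(r),1)$.
\begin{enumerate}
\item Suppose $r\ge r_s$. For each configuration in $\mathcal C$, $\widehat m$ is weakly consistent if $\kappa_n\to\infty$. It is strongly consistent if $\liminf\kappa_n/\log\log n>c_1$, where $c_1<\infty$ depends on the configuration.
\item Suppose $r<r_s$. The following are equivalent:
\begin{enumerate}
\item $\widehat m$ is weakly consistent for every configuration in $\mathcal C$;
\item $\widehat m$ is strongly consistent for every configuration in $\mathcal C$;
\item $\liminf_{n\to\infty}\kappa_n/a_n(r,s)>0$.
\end{enumerate}
\end{enumerate}
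In particular, the BIC is consistent on all of $\mathcal C$ if and only if $r\ge r_s$.
\end{thm}

For example, with a finite variance the minimal penalty is $n^{1/4}$ on $\mathcal I(2)$ and $n^{1/2}$ on $\mathcal B(2)$. The penalty $n^{1/3}$ used in the simulations of Diop and Kengne (2020) is thus consistent on the first class but not on the second. On $\mathcal B(3)$ the minimal penalty is $n^{1/9}$.

\medskip

The second theorem concerns the estimator. Write $\lambda_{t,a}=\lambda_{t,a}(\theta^*)$ and $D_{t,a}=\partial\lambda_{t,a}(\theta^*)$, and put
\[
\xi_t=\sum_a\Big(\frac{Y_{t,a}}{\lambda_{t,a}}-1\Big)D_{t,a},\qquad F=\E\sum_a\frac{D_{0,a}D_{0,a}^T}{\lambda_{0,a}},\qquad G=\E\,\xi_0\xi_0^T .
\]
Let $F(m)$ and $G(m)$ be the submatrices indexed by $m$.

\begin{thm}\label{th_qmle}
\begin{enumerate}
\item If $r\ge(3+\sqrt5)/2$, then for each configuration in $\mathcal I(r)$ and each $m\supseteq m^*$, the matrices $F$ and $G$ are finite and
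\[
\sqrt n\big(\widehat\theta_i(m)-\theta_i^*\big)_{i\in m}\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,F(m)^{-1}G(m)F(m)^{-1}\big).
\]
\item Let $1<r<(3+\sqrt5)/2$ and $p=p_{1/2}(r)$. For each configuration in $\mathcal I(r)$ and each $m\supseteq m^*$, we have $\widehat\theta(m)-\theta^*=o(n^{1/p-1})$ a.s. For every positive sequence $e_n\to0$, there are a configuration in $\mathcal I(r)$ and a model $m\supseteq m^*$ with
\[
\limsup_{n\to\infty}P\big(\|\widehat\theta(m)-\theta^*\|\ge e_nn^{1/p-1}\big)=1 .
\]
In particular, $\sqrt n(\widehat\theta(m)-\theta^*)$ need not be tight.
\end{enumerate}
\end{thm}

\section{Non consistency for two first-order count autoregressions}\label{sec_ex}

The lower bounds need only one series and two parameters. Take $d_y=1$, $\theta^*=(1,0)$, $m^*=\{1\}$ and $\mathcal M=\{\{1\},\{1,2\}\}$, with one of the families
\begin{align}
s=1/2:&\quad f_\theta(y)=\theta_1+\theta_2\sqrt{y_1}+\theta_2^2y_1, &&\Theta=[\tfrac12,2]\times[-\tfrac12,\tfrac12];\label{famS}\\
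s=1:&\quad f_\theta(y)=\theta_1+\theta_2y_1, &&\Theta=[\tfrac12,2]\times[0,\tfrac12].\label{famL}
\end{align}
The first is the square-root autoregression $\theta_1-\frac14+(\frac12+\theta_2\sqrt{y_1})^2$, and the second is the INARCH(1) mean.

Both are at least $1/4$. Since the square root is $1$-Lipschitz on $\N_0$, both satisfy (\textbf{H2}) and are contractions with constant at most $3/4$. Assumption (\textbf{H3}) holds as soon as $P(Y_0=0)>0$ and $P(Y_0\in\{1,2\})>0$, which is the case for all the processes below. If such a process is stationary and ergodic, with
\begin{equation}\label{meanone}
\E(Y_t\mid\F_{t-1})=1
\end{equation}
and $\E Y_0^r<\infty$, then (\ref{famS}) gives a configuration in $\mathcal I(r)$ and (\ref{famL}) gives one in $\mathcal B(r)$.

\begin{thm}\label{th_lower}
Let $s\in\{1/2,1\}$ and $1<r<r_s$, and use the corresponding family (\ref{famS}) or (\ref{famL}). Suppose $\liminf\kappa_n/a_n(r,s)=0$. Then there are a stationary ergodic process satisfying (\ref{meanone}), (\textbf{H3}) and $\E Y_0^r<\infty$, and integers $n_j\to\infty$, such that $P(\widehat m_{n_j}=m^*)\to0$.
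\end{thm}

The exponents can be understood as follows. With $r$ moments, a sample of size $n$ may contain a count $y\approx n^{1/r}$. By (\ref{meanone}), about $y$ attempts are needed to produce it. If each attempt is made just after a count of size $w$, the moment condition forces $yw^r\lesssim n$. The successful attempt adds $yw^s\approx n^{1/p_s(r)}$ to the score.

The process in Theorem \ref{th_lower} is tailored to $(\kappa_n)$. If we give up an arbitrarily small power of $n$, a first-order Markov chain with a finite variance makes the procedure fail along the whole sequence.

Fix $\chi>2$, and put $b=\chi/(\chi-1)$ and $y(k)=2\lceil k^b\rceil$. Let $\nu$ be the law with $\nu(k)=ck^{-\chi-1}$ for odd $k\geq 1$ and the remaining mass at $0$, where $c$ is chosen so that $\nu$ has mean one. Consider the transitions
\begin{equation}\label{markov}
\begin{cases}
Y_t\sim\nu&\text{if $Y_{t-1}$ is even},\\
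Y_t=y(k)\text{ with probability }1/y(k),\text{ and }Y_t=0\text{ otherwise}&\text{if $Y_{t-1}=k$ is odd}.
\end{cases}
\end{equation}

\begin{thm}\label{th_markov}
The stationary chain (\ref{markov}) is ergodic, satisfies (\ref{meanone}), and has all moments of order $r<\chi$. Suppose $2<\chi<r_s$ and $\kappa_n=o(n^{\beta_s(\chi)})$, which includes the BIC. Then $P(\widehat m=m^*)\to0$ for the family (\ref{famS}) when $s=1/2$, and $\limsup P(\widehat m=m^*)<1$ for the family (\ref{famL}) when $s=1$.
\end{thm}

\begin{rmrk}\rm
With (\ref{famS}), these processes meet the hypotheses listed in Section 4 of Kengne (2022), so the moment condition there has to be strengthened. They do not contradict the general theorems of that paper, whose assumption (A3) requires a square integrable score. They show that (A3) does not follow from the Lipschitz conditions when $1+\epsilon<(3+\sqrt5)/2$.
\end{rmrk}

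\section{Application to other quasi-likelihood contrasts}\label{sec_other}

The procedure (\ref{crit}) can be run with any contrast, so one may ask whether another quasi-likelihood needs fewer moments. Let $d_y=1$. For a positive, continuously differentiable function $\omega$ on $(0,\infty)$, put
\[
\widehat\Phi_n^\omega(\theta)=\sum_{t=1}^n\int_1^{\widehat\lambda_t(\theta)}(x-Y_t)\,\omega(x)\,dx .
\]
This is the form of the linear exponential family contrasts of Gouri\'eroux \emph{et al.} (1984). The choices $\omega(x)=1/x$, $1$, $1/x^2$ and $1/(x+x^2/k)$ give the Poisson, least squares, exponential and negative binomial contrasts.

\begin{thm}\label{th_other}
Suppose that $s=1/2$ and $2\le r<r_{1/2}$, or that $s=1$ and $3\le r<r_1$. Then Theorem \ref{th_lower} remains true when $\widehat\Phi_n$ is replaced by $\widehat\Phi_n^\omega$, with the same process for all $\omega$.
\end{thm}

The classes grow as $r$ decreases. Hence, for each of these contrasts, the BIC fails somewhere in $\mathcal I(r)$ for every $r<(3+\sqrt5)/2$, and somewhere in $\mathcal B(r)$ for every $r<2+\sqrt2$. The Poisson contrast therefore attains the best thresholds in this family. Data-dependent weights and penalties are not covered by this statement.

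\section{Proofs of the main results}

The letter $C$ denotes constants that may change from line to line. We use the following standard results.
\begin{itemize}
\item The uniform strong law holds for a stationary ergodic sequence of continuous random functions on a compact set whose supremum norm is integrable.
\item Stationary ergodic square integrable martingale differences satisfy the central limit theorem (Billingsley (1961)) and the law of the iterated logarithm (Stout (1970)).
\item Martingale differences $Z_t$ satisfy $\E|\sum Z_t|^\rho\le2\sum\E|Z_t|^\rho$ for $1\le\rho\le2$ (von Bahr and Esseen (1965)).
\end{itemize}

\subsection{Preliminary lemmas}

Fix a configuration in $\mathcal B(r)$, and put
\[
W_t=C_0+\sum_{k\ge1}\alpha_k\|Y_{t-k}\|,\qquad \tau_t=\sum_{k\ge t}\alpha_k\|Y_{t-k}\| .
\]
The variable $W_t$ is $\F_{t-1}$-measurable and belongs to $L^r$. For a large enough $C_0\ge1$, (\textbf{H2}) gives, for all $\theta$, $a$ and $i=0,1,2$,
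\begin{equation}\label{envelope}
\|\partial^i\lambda_{t,a}(\theta)\|\le W_t,\qquad \|\partial^i\widehat\lambda_{t,a}(\theta)\|\le W_t,\qquad \|\partial^i\widehat\lambda_{t,a}(\theta)-\partial^i\lambda_{t,a}(\theta)\|\le\tau_t .
\end{equation}
Choose $\gamma'\in(1/2,\gamma-1)$. Then $\tau_t\le\Xi\,t^{-\gamma'}$, where $\Xi=C\sum_{k\ge0}(1+k)^{\gamma'-\gamma}\|Y_{-k}\|$ is finite a.s. If the variables $Z_t\ge0$ are identically distributed and integrable, then $\sum t^{-1/2-\gamma'}Z_t<\infty$ a.s., and Kronecker's lemma gives
\begin{equation}\label{trunc}
\sum_{t=1}^n\tau_tZ_t=o(\sqrt n)\quad\text{a.s.}
\end{equation}

From now on we drop the component index $a$, and $\sum_{t,a}$ denotes the sum over $1\le t\le n$ and all components. We write $\lambda_t=\lambda_t(\theta^*)$, $\widehat\lambda_t=\widehat\lambda_t(\theta^*)$ and $\varepsilon_t=Y_t/\lambda_t$, so that $\varepsilon_t\ge0$ and $\E(\varepsilon_t\mid\F_{t-1})=1$. We also set
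\[
\Lambda_n(u)=\widehat\Phi_n(\theta^*)-\widehat\Phi_n(\theta^*+u),\qquad R_n=\sup_{u\in\Theta-\theta^*}\Lambda_n(u),\qquad S_n=\sum_{t=1}^n\xi_t,
\]
and $h(z)=z-\log(1+z)\ge0$ for $z>-1$.

Let $D_t^+$ be the vector with coordinates $\max(D_{t,i},0)$ for $i\in J$ and $0$ for $i\notin J$, where $D_{t,i}=\partial\lambda_t(\theta^*)/\partial\theta_i$. Let $D_t^0=D_t-D_t^+$. The first lemma is a local form of the classical gradient inequality for non-negative functions (see Glaeser (1963)). It explains why interior and boundary points behave differently.

\begin{lem}\label{lem_grad}
There is a constant $C_1$ such that $\|D_t^0\|\le C_1\sqrt{\lambda_tW_t}$. If $J=\emptyset$, then also $\|\partial\lambda_t(\theta)\|\le C_1\sqrt{\lambda_t(\theta)W_t}$ for $\|\theta-\theta^*\|\le\delta/2$, and the same holds for $\widehat\lambda_t(\theta)$.
\end{lem}

\pf Let $x=(\delta/2)\sqrt{\lambda_t(\theta)/W_t}\le\delta/2$. Let $e$ be a unit vector such that the segment $[\theta,\theta+xe]$ lies in $\Theta$. By Taylor's formula,
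\[
0\le\lambda_t(\theta+xe)\le\lambda_t(\theta)+x\,e^T\partial\lambda_t(\theta)+x^2W_t/2 .
\]
Hence $e^T\partial\lambda_t(\theta)\ge-(2/\delta+\delta/4)\sqrt{\lambda_t(\theta)W_t}$. At $\theta=\theta^*$ we may take for $e$ the $i$-th basis vector, and also its opposite when $i\notin J$. If $J=\emptyset$, every $e$ is allowed for $\|\theta-\theta^*\|\le\delta/2$. The argument for $\widehat\lambda_t$ is identical.\epf

\begin{lem}\label{lem_mom}
Let $s\in\{1/2,1\}$ and $p=p_s(r)$. Let $H_t$ be a fixed measurable function of $(Y_{t-1},Y_{t-2},\ldots)$ with $\|H_t\|\le C\lambda_t^{1-s}W_t^s$. Then $Z_t=(\varepsilon_t-1)H_t$ is a stationary ergodic martingale difference sequence in $L^p$. If $r<r_s$, then $\sum_{t\le n}Z_t=o(n^{1/p})$ a.s.
\end{lem}

\pf We have $\|H_t\|\le CW_t\in L^p$. Since $\lambda_t\ge\underline c$ and $1-s\le1-s/r$,
\[
\varepsilon_t\|H_t\|\le C(\varepsilon_tW_t^r)^{s/r}\,\varepsilon_t^{1-s/r}\lambda_t^{1-s}\le C(\varepsilon_tW_t^r)^{s/r}\,(Y_t^r)^{(1-s/r)/r}.
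\]
Both $Y_t^r$ and $\varepsilon_tW_t^r$ are integrable, the latter because conditioning gives $\E(\varepsilon_tW_t^r)=\E W_t^r$. The two exponents add up to $1/p$. By H\"older's inequality, $\varepsilon_t\|H_t\|\in L^p$.

The last claim is the Marcinkiewicz--Zygmund law for $1<p<2$, whose proof we recall. Put $Z_t'=Z_t\ind\{\|Z_t\|\le t^{1/p}\}$. The series $\sum t^{-2/p}\E\|Z_t'\|^2$ and $\sum t^{-1/p}\E\|Z_t-Z_t'\|$ are both at most $C\,\E\|Z_0\|^p$. So $\sum t^{-1/p}Z_t$ is the sum of an $L^2$-bounded martingale and an a.s.\ absolutely convergent series. Kronecker's lemma concludes.\epf

\begin{lem}\label{lem_red}
For each $\delta'>0$, $\limsup_n n^{-1}\sup_{\|u\|\ge\delta'}\Lambda_n(u)<0$ a.s., the supremum being over $u\in\Theta-\theta^*$. Consequently $\widehat\theta(m)\to\theta^*$ a.s.\ for $m\supseteq m^*$. Moreover, a.s.\ for all large $n$, the inequality $R_n<\kappa_n$ implies $\widehat m=m^*$.
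\end{lem}

\pf Let $\varphi_t(\theta)=\sum_a(\lambda_t(\theta)-Y_t\log\lambda_t(\theta))$. By conditioning,
\[
\E\sup_\theta|\varphi_0(\theta)|\le d_y\,\E\big[W_0(1+|\log\underline c|+\log W_0)\big]<\infty .
\]
Replacing $\lambda_t(\theta)$ by $\widehat\lambda_t(\theta)$ changes each term by at most $(1+Y_t/\underline c)\tau_t$. By (\ref{trunc}) and the uniform strong law, $n^{-1}\Lambda_n(u)$ converges uniformly, a.s., to
\[
-\E\sum_a\lambda_0\,h\big(\lambda_0(\theta^*+u)/\lambda_0-1\big).
\]
This limit is continuous, and it is negative for $u\neq0$ by (\textbf{H3}). The first two claims follow.

If $m\not\supseteq m^*$, the compact set $\Theta(m)$ does not contain $\theta^*$. As $\kappa_n=o(n)$, we get $\widehat C(m)>\widehat C(m^*)$ for large $n$. If $m\supsetneq m^*$, then $\widehat C(m)-\widehat C(m^*)\ge\kappa_n-R_n$.\epf

For $M\le\infty$, let $\Lambda_n^M$ and $S_n^M$ be the sums $\Lambda_n$ and $S_n$ restricted to the times $t$ with $W_t\le M$. The next bound does not require the Hessian of the contrast to have an integrable envelope.

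\begin{lem}\label{lem_loc}
There are positive constants $M_0,c_0$ and $\delta_0\le\delta$ with the following property. For each $M\in[M_0,\infty]$, a.s.\ for all large $n$,
\[
\Lambda_n^M(u)\le\|u\|\big(\|S_n^M\|+o(\sqrt n)\big)-c_0n\|u\|^2\qquad\text{for all }u\in U\text{ with }\|u\|\le\delta_0,
\]
where the term $o(\sqrt n)$ does not depend on $u$.
\end{lem}

\pf Put $\Delta_t=\lambda_t(\theta^*+u)-\lambda_t$ and $\widehat\Delta_t=\widehat\lambda_t(\theta^*+u)-\widehat\lambda_t$. As $U$ is convex, (\ref{envelope}) gives
\[
|\widehat\Delta_t|\le\|u\|W_t,\qquad|\widehat\Delta_t-\Delta_t|\le\|u\|\tau_t,\qquad|\Delta_t-u^TD_t|\le\|u\|^2W_t .
\]
The generic term of $\Lambda_n(u)$ equals
\begin{equation}\label{split}
(Y_t/\widehat\lambda_t-1)\widehat\Delta_t-Y_t\,h(\widehat\Delta_t/\widehat\lambda_t).
\end{equation}

The first part of (\ref{split}) differs from $(\varepsilon_t-1)\Delta_t$ by at most $C\|u\|\tau_t(\varepsilon_t+1)W_t$. Since $\E[(\varepsilon_0+1)W_0]=2\E W_0$, these errors add up to $\|u\|o(\sqrt n)$ by (\ref{trunc}). The random functions $\ind\{W_t\le M\}(\varepsilon_t-1)\partial^2\lambda_t(\theta)$ are centered and bounded by $(\varepsilon_t+1)W_t$. Taylor's formula and the uniform strong law therefore give, uniformly on $U$,
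\[
\sum_{t,a}\ind\{W_t\le M\}(\varepsilon_t-1)\Delta_t=u^TS_n^M+o(n)\|u\|^2 .
\]

For the second part, consider the matrices $\E[\ind\{W_0\le M_0\}\sum_aY_0D_0D_0^T]$. Their kernels decrease with $M_0$. Conditioning and (\textbf{H3}) show that the intersection of these kernels is $\{0\}$. We can thus fix $M_0$ such that the smallest eigenvalue $\mu$ is positive.

We have $h(z)\ge z^2/4$ for $-1<z\le1$. Hence, if $W_t\le M_0$ and $\|u\|\le\underline c/M_0$,
\[
h(\widehat\Delta_t/\widehat\lambda_t)\ge\frac{\widehat\Delta_t^2}{4M_0^2}\ge\frac1{4M_0^2}\Big(\tfrac12(u^TD_t)^2-2\|u\|^2\tau_t^2-2\|u\|^4M_0^2\Big).
\]
At the other times we use $h\ge0$. Since $\tau_t\to0$, we have $\sum_{t,a}Y_t\tau_t^2=o(n)$. By the ergodic theorem, if $\delta_0$ is small enough, then for large $n$ and all $\|u\|\le\delta_0$,
\[
\sum_{t,a}\ind\{W_t\le M\}\,Y_t\,h(\widehat\Delta_t/\widehat\lambda_t)\ge\frac{\mu}{16M_0^2}\,n\|u\|^2 .
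\]
The lemma follows with $c_0=\mu/(32M_0^2)$.\epf

\subsection{Proof of Theorem \ref{th_main}}

Lemmas \ref{lem_red} and \ref{lem_loc}, with $M=\infty$, show that a.s.\ for large $n$,
\begin{equation}\label{Rn}
R_n\le\frac{(\|S_n\|+o(\sqrt n))^2}{4c_0n}.
\end{equation}
Lemma \ref{lem_mom} applies to $H_t=D_t$. This follows from (\ref{envelope}) when $s=1$, and from Lemma \ref{lem_grad} when $s=1/2$.

\medskip

\noindent1. If $r\ge r_s$, then $\xi_t\in L^2$. By (\ref{Rn}), $R_n=O_P(1)$. The law of the iterated logarithm, applied to each coordinate, gives $\limsup R_n/\log\log n\le c_1:=\operatorname{tr}(G)/(2c_0)$ a.s. Both claims now follow from Lemma \ref{lem_red}.

\medskip

\noindent2. Clearly (b) implies (a). Theorem \ref{th_lower}, proved in Section \ref{sec_pf_lower}, shows that (a) implies (c). By Lemma \ref{lem_red}, (c) implies (b) provided that
\begin{equation}\label{goal}
R_n=o(a_n(r,s))\quad\text{a.s.}
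\end{equation}
Inequality (\ref{Rn}) and Lemma \ref{lem_mom} give $R_n=o(n^{\beta_s(r)})$. This is (\ref{goal}), except when $s=1$ and $r<2$.

In that case the quadratic bound (\ref{Rn}) is not sharp. We first treat one constrained coordinate, using an exponential supermartingale on a geometric grid as in the usual proofs of the law of the iterated logarithm.

\begin{lem}\label{lem_V}
Let $H_t$ be $\F_{t-1}$-measurable with $0\le H_t\le W_t$. For a fixed component, put
\[
V_n(v)=\sum_{t=1}^n\big(Y_t\log(1+vH_t/\lambda_t)-vH_t\big).
\]
Then $\sup_{0\le v\le1}V_n(v)=o(n^{1/r}\log\log n)$ a.s.
\end{lem}

\pf Fix $\eta>0$ and let $b_k=\eta2^{k/r}$. Define $V_{n,k}$ like $V_n$, with the factor $Y_t$ replaced by $\min(Y_t,b_k)$. For $z\ge0$ and $0\le x\le1$ we have $(1+z)^x\le1+xz$. Thus
\[
\E\big[(1+vH_t/\lambda_t)^{\min(Y_t,b_k)/b_k}\mid\F_{t-1}\big]\le1+vH_t/b_k\le e^{vH_t/b_k}.
\]
So $\exp(V_{n,k}(v)/b_k)$, $n\geq 0$, is a positive supermartingale starting from $1$. By the maximal inequality,
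\[
P\Big(\max_{0\le l\le2k}\ \sup_nV_{n,k}(2^{-l})>3b_k\log k\Big)\le(2k+1)k^{-3},
\]
which is summable in $k$. Also $\max_{1\le t\le2^k}Y_t\le b_k$ for large $k$, a.s., because $\E Y_0^r<\infty$. Hence a.s.\ for large $k$, we have $V_n(2^{-l})\le3b_k\log k$ for all $n\le2^k$ and $0\le l\le2k$.

The function $V_n$ is concave and vanishes at $0$. So $V_n(v)\le2\max(V_n(v'),0)$ whenever $0<v'\le v\le2v'$. For $v\le4^{-k}$ and $n\le2^k$, we have $V_n(v)\le4^{-k}\sum_{t\le2^k}\varepsilon_tW_t$, which tends to $0$ a.s. Therefore
\[
\max_{n\le2^k}\ \sup_{0\le v\le1}V_n(v)\le6\eta\,2^{k/r}\log k+o(1).
\]
As $\eta$ is arbitrary, the lemma follows.\epf

To separate the coordinates, we use the inequality
\begin{equation}\label{logineq}
\log(1+x+e+z)\le2\log(1+z/2)+x+x^2+|e|\qquad(z\ge0,\ 1+x+e+z>0).
\end{equation}
To prove it, let $Q=(1+z/2)^2$ and $\sigma=z/(2+z)$, so that $1/Q=(1-\sigma)^2$ and $z^2/(4Q)=\sigma^2$. By concavity, the left side is at most $\log Q+(x+e)/Q-\sigma^2$. Finally, $e/Q\le|e|$ and $x/Q-\sigma^2\le x+2|x|\sigma-\sigma^2\le x+x^2$.

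For $u\in U$, apply (\ref{logineq}) with
\[
x=u^TD_t^0/\lambda_t,\qquad z=u^TD_t^+/\lambda_t\ge0,\qquad e=(\Delta_t-u^TD_t)/\lambda_t .
\]
Lemma \ref{lem_grad} and the subadditivity of $\log(1+\cdot)$ on $[0,\infty)$ yield
\begin{align*}
Y_t\log(1+\Delta_t/\lambda_t)-\Delta_t\le{}&(\varepsilon_t-1)u^TD_t^0+(C_1^2+1)\|u\|^2(\varepsilon_t+1)W_t\\
&+2\sum_{i\in J}\Big(Y_t\log\Big(1+\frac{u_i}2\frac{D_{t,i}^+}{\lambda_t}\Big)-\frac{u_i}2D_{t,i}^+\Big).
\end{align*}
Choose a finite $M\ge M_0$ with $2d_y(C_1^2+1)\E[W_0\ind\{W_0>M\}]<c_0/2$. Sum the last inequality over the components and over the times with $W_t>M$. By (\ref{trunc}), the left side becomes $\Lambda_n(u)-\Lambda_n^M(u)+o(\sqrt n)$, uniformly in $u$. On the right side:
\begin{itemize}
\item the first terms sum to $\|u\|o(n^{1/p})$ with $p=p_{1/2}(r)$, by Lemmas \ref{lem_grad} and \ref{lem_mom};
\item the second terms sum to at most $c_0n\|u\|^2/2$ for large $n$, by the ergodic theorem;
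\item the third terms sum to at most $o(n^{1/r}\log\log n)$, by Lemma \ref{lem_V} with $H_t=D_{t,i}^+\ind\{W_t>M\}$.
\end{itemize}
Since $D_t\ind\{W_t\le M\}$ is bounded, Lemma \ref{lem_mom} also gives $S_n^M=o(n^{1/p})$. Adding the bound of Lemma \ref{lem_loc}, we obtain, uniformly for $u\in U$ with $\|u\|\le\delta_0$,
\[
\Lambda_n(u)\le\|u\|\,o(n^{1/p})-\tfrac12c_0n\|u\|^2+o(n^{1/r}\log\log n).
\]
The first two terms together are at most $o(n^{\beta_{1/2}(r)})$, and $\beta_{1/2}(r)=1/r-(r-1)^2/r^2<1/r$. With Lemma \ref{lem_red}, this proves (\ref{goal}).\epf

\subsection{Proof of Theorem \ref{th_qmle}}

\noindent1. By Lemmas \ref{lem_grad} and \ref{lem_mom}, $\xi_t\in L^2$, so $n^{-1/2}S_n$ converges in law to $\mathcal N(0,G)$. By (\ref{envelope}) and (\ref{trunc}), $\partial\widehat\Phi_n(\theta^*)=-S_n+o(\sqrt n)$. With $\psi_t=\partial\lambda_t(\theta)/\lambda_t(\theta)$,
\[
\partial^2\varphi_t(\theta)=\sum_a\Big(Y_t\psi_t\psi_t^T-\big(Y_t/\lambda_t(\theta)-1\big)\partial^2\lambda_t(\theta)\Big).
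\]
Let $\widehat\psi_t$ be the analogue of $\psi_t$ for $\widehat\lambda_t$. For $\|\theta-\theta^*\|\le\delta/2$, Lemma \ref{lem_grad} gives $\|\psi_t\|+\|\widehat\psi_t\|\le C\sqrt{W_t}$. Also $\|\psi_t-\widehat\psi_t\|\le(1+\|\psi_t\|)\tau_t/\underline c$.

Thus $\|\partial^2\varphi_t(\theta)\|\le C\sum_a(Y_t+1)W_t$, which is integrable since $r\ge2$. Replacing $\lambda_t$ by $\widehat\lambda_t$ changes this Hessian by at most $C\tau_t\sum_a(Y_t+1)W_t$. Hence $n^{-1}\partial^2\widehat\Phi_n$ converges a.s., uniformly near $\theta^*$, to a continuous function. Its value at $\theta^*$ is $F$, which is positive definite by (\textbf{H3}). Since $\widehat\theta(m)\to\theta^*$, the partial derivatives of $\widehat\Phi_n$ indexed by $m$ vanish at $\widehat\theta(m)$ for large $n$. Expanding them around $\theta^*$ gives the result.

\medskip

\noindent2. Let $\widehat u=\widehat\theta(m)-\theta^*$. Lemmas \ref{lem_grad}--\ref{lem_loc} give, a.s.\ for large $n$,
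\begin{equation}\label{uhat}
0\le\Lambda_n(\widehat u)\le\|\widehat u\|\,o(n^{1/p})-c_0n\|\widehat u\|^2 .
\end{equation}
So $\widehat u=o(n^{1/p-1})$. For the lower bound, apply Theorem \ref{th_lower} with $\kappa_n=e_nn^{2/p-1}$, and take $m=\{1,2\}$. If $\widehat m\neq m^*$, then $\Lambda_n(\widehat u)\ge\kappa_n$. For large $n$, (\ref{uhat}) then gives $\|\widehat u\|\ge\kappa_nn^{-1/p}=e_nn^{1/p-1}$.\epf

\subsection{Proof of Theorem \ref{th_lower}}\label{sec_pf_lower}

The construction adapts the gambler's doubling strategy. The regressor is doubled from time to time until a large count occurs, so that this count outweighs all the failed attempts.

Put $p=p_s(r)$, $\rho=\min(r,2)$ and $\zeta=(r-1)/r^2$. Then $p<\rho$ and
\begin{equation}\label{ident}
\frac1p=\frac1r+s\zeta,\qquad\frac1r+r\zeta=1 .
\end{equation}
We distinguish \emph{Case A}, where $r\ge2s$, from \emph{Case B}, where $s=1$ and $r<2$.

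\medskip

\noindent(i) \emph{The scales.} Let $n_0=2$. Given $n_{j-1}$, put $B=n_{j-1}$. For a large integer $n$, define
\[
K=\begin{cases}j^3&\text{(A)}\\ \lfloor(\log n)^{1/3}\rfloor&\text{(B)}\end{cases},\qquad L=K^2,\qquad q=\Big\lfloor\frac{2^{-j}n^{1/r}}K\Big\rfloor,\qquad y=Kq,\qquad w=\lfloor2^{-L}n^\zeta\rfloor,
\]
\[
w_i=w\,2^{\lfloor i/q\rfloor}\quad(0\le i<qL),\qquad
\Gamma=\begin{cases}y^2w^{2s}/(nB^3)&\text{(A)}\\ y\log K&\text{(B).}\end{cases}
\]
For fixed $j$, the ratio $\Gamma/a_n(r,s)$ has a positive limit as $n\to\infty$. Since $\liminf\kappa_n/a_n(r,s)=0$, we can choose $n=n_j$ such that
\begin{equation}\label{choice}
\kappa_n\le\Gamma/j,\qquad n\ge4^jB,\qquad \log n\ge\max(B,2^{j^6}),\qquad \min(y,w)>B .
\end{equation}
From now on $n,B,K,L,q,y,w,w_i,\Gamma$ denote the values attached to $j$. As $j\to\infty$,
\[
y=n^{1/r+o(1)},\qquad w=n^{\zeta+o(1)},\qquad \max(j,K,B)=n^{o(1)}.
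\]
In Case B, moreover, $j^2=o(\log K)$.

\medskip

\noindent(ii) \emph{The process.} We use a hidden state $X_t$. Each state $x$ carries an integer $z(x)\ge2$. Given $X_t=x$ and the past,
\[
Y_t=z(x)\text{ with probability }1/z(x),\qquad Y_t=0\text{ otherwise}.
\]
This ensures (\ref{meanone}). There is a rest state $o$, with $z(o)=2$. For each $j\ge1$ and $0\le i<qL$, there are a waiting state $(j,i,1)$ with $z=w_i$ and a betting state $(j,i,2)$ with $z=y$. The transitions are as follows.
\begin{itemize}
\item From $o$, independently of $Y_t$, move to $(j,0,1)$ with probability $\pi_j=j/n_j$ for each $j$. Otherwise stay at $o$. Note that $\sum_j\pi_j<1$.
\item At $(j,i,1)$, stay if $Y_t=0$, and move to $(j,i,2)$ if $Y_t=w_i$.
\item At $(j,i,2)$, return to $o$ if $Y_t=y$ (a \emph{win}). Otherwise move to $(j,i+1,1)$, or return to $o$ if $i=qL-1$ (a \emph{loss}).
\end{itemize}
We call an excursion through the states with first index $j$ a \emph{$j$-episode}. Its mean duration is at most $2\sum_iw_i$, and each of its states emits a non-zero count at most once.

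For $e\ge1$ we have $\sum_iw_i^e\le q(w2^L)^e\le2^{-j}n^{1/r+e\zeta}$. By (\ref{ident}),
\begin{equation}\label{budget}
2\pi_j\sum_iw_i\le2j2^{-j},\qquad\pi_j\Big(y^r+\sum_iw_i^r\Big)\le2j2^{-j}.
\end{equation}
The chain $(X_t,Y_t)$ is irreducible and aperiodic, and the first bound makes it positive recurrent. We take its stationary version, which is ergodic. The values $0$ and $2$ both have positive probability, so (\textbf{H3}) holds.

The stationary mean of a non-negative function is at most its expected sum over a cycle from $o$. Thus (\ref{budget}) gives $\E Y_0^r<\infty$. It also shows that a given time belongs to a $j$-episode with probability at most $2j2^{-j}$.

\medskip

\noindent(iii) \emph{A likely event.} Let $E_j$ be the event on which:
\begin{enumerate}
\item[(a)] neither time $1$ nor time $n$ belongs to a $j$-episode, and no $k$-episode with $k>j$ meets $\{1,\ldots,n\}$;
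\item[(b)] the number $N$ of $j$-episodes starting in $\{2,\ldots,n\}$ satisfies $1\le N\le j^2$;
\item[(c)] all these episodes are won.
\end{enumerate}
Condition (a) fails with probability at most $4j2^{-j}+\sum_{k>j}(2k2^{-k}+kn_j/n_k)$, which tends to $0$.

Next, $\E N\le n\pi_j=j$, so $P(N>j^2)\le1/j$. Let $c=P(X_0=o)/2>0$. By the ergodic theorem, $o$ is visited at least $cn$ times in $\{1,\ldots,n-1\}$ with probability tending to one. The moves made at successive visits are i.i.d. Hence $P(N=0)\le o(1)+(1-j/n)^{\lfloor cn\rfloor}\to0$.

Finally, an episode is lost with probability $(1-1/y)^{qL}\le e^{-K}$. So (c) fails with probability at most $je^{-K}\to0$. We conclude that $P(E_j)\to1$.

On $E_j$, split $\{2,\ldots,n\}$ into three sets. The set $T_0$ consists of the times with $Y_{t-1}\le B$. The set $T_1$ consists of the times spent in a betting state of a $j$-episode. The set $T_2$ consists of the times just after the win of a $j$-episode. This is a partition, because $o$ and the $k$-episodes with $k<j$ only emit counts at most $B$.

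Let $w_*=\max_{t\in T_1}Y_{t-1}$, so that $w\le w_*\le n^\zeta$. The $w_i$ are non-decreasing and every episode is won. Therefore
\begin{equation}\label{hit}
(Y_{t-1},Y_t)=(w_*,y)\quad\text{for some }t\in T_1 .
\end{equation}
Each value $w2^l$ is used at most $q$ times per episode, and $(1-2^{-s})^{-1}\le4$. Hence
\begin{equation}\label{counts}
\sum_{t\in T_1}Y_{t-1}^s\le4j^2q\,w_*^s,\qquad\sum_{t\in T_1}(Y_t+1)\le j^2(y+qL)\le2j^2Ky,\qquad|T_2|\le j^2 .
\end{equation}

\medskip

\noindent(iv) \emph{The gain of the larger model.} For $0\le v\le1/2$, put $\Delta_t=\lambda_t((1,v))-1\in[0,2vY_{t-1}]$. Then
\[
\Lambda_n((0,v))=\sum_{t=2}^ng_t,\qquad g_t=Y_t\log(1+\Delta_t)-\Delta_t .
\]
We have $g_t\ge-\Delta_t$ and, with $A=1/2$,
\begin{equation}\label{quad}
g_t\ge(Y_t-1)\Delta_t-A(Y_t+1)\Delta_t^2 .
\end{equation}
For $e\in\{1/2,1\}$, the martingale $\sum_{t=2}^n(Y_t-1)Y_{t-1}^e\ind\{Y_{t-1}\le B\}$ is $O_P(Bn^{1/\rho})$ by the von Bahr--Esseen inequality. Also $\sum_{t\le n}(Y_t+1)\le3n$ with probability tending to one. Using (\ref{quad}) on $T_0$ and $g_t\ge-\Delta_t$ on $T_2$, we obtain, with probability tending to one and uniformly in $v$,
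\begin{equation}\label{rest}
\sum_{t\in T_0\cup T_2}g_t\ge-v\,O_P(Bn^{1/\rho})-12A\,nv^2B^2-2j^2vy .
\end{equation}

\emph{Case A.} Take $v=yw^s/(nB^3)$, so that $\Gamma=vyw^s$. By (\ref{ident}) and $r\ge2s$,
\[
vw_*^s\le2^{-j}n^{1/r+2s\zeta-1}=2^{-j}n^{(2s-r)\zeta}\le2^{-j}.
\]
So $vY_{t-1}^s\le\Delta_t\le2vY_{t-1}^s$ on $T_1$. By (\ref{hit}), (\ref{counts}) and (\ref{quad}),
\[
\sum_{t\in T_1}g_t\ge vyw_*^s\Big(1-\frac{8j^2}K-8Aj^2K2^{-j}\Big)\ge(1-o(1))\Gamma .
\]
Divided by $\Gamma$, the three terms in (\ref{rest}) have sizes $O_P(n^{1/\rho-1/p+o(1)})$, $12A/B$ and $2j^2/w^s$. All three tend to zero.

\smallskip

\emph{Case B.} Take $v=K/w_*\le n^{-\zeta+o(1)}$. By (\ref{hit}) and (\ref{counts}),
\[
\sum_{t\in T_1}g_t\ge y\log(1+K)-4j^2qK=y\big(\log(1+K)-4j^2\big)\ge(1-o(1))\Gamma .
\]
Here $\Gamma=n^{1/r+o(1)}$ and $\rho=r$. The first and third terms in (\ref{rest}) are $O_P(n^{1/r-\zeta+o(1)})$. The second has size at most $n^{1-2\zeta+o(1)}$, and $1-2\zeta=1/r-(2-r)\zeta<1/r$.

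\smallskip

In both cases, $R_n\ge(1-o_P(1))\Gamma$ along $(n_j)$.

\medskip

\noindent(v) \emph{Conclusion.} Let $\bar Y$ be the sample mean. The gain of the true model satisfies
\begin{equation}\label{null}
R_n^*:=\widehat\Phi_n(\theta^*)-\widehat\Phi_n(\widehat\theta(m^*))\le n(\bar Y\log\bar Y-\bar Y+1)\le n(\bar Y-1)^2=O_P(n^{2/\rho-1}).
\end{equation}
This is $o_P(\Gamma)$, since $2/\rho-1<2/p-1$ in Case A and $2/r-1<1/r$ in Case B. By (\ref{choice}),
\[
\widehat C(m^*)-\widehat C(\{1,2\})=R_n-R_n^*-\kappa_n\ge(1-o_P(1))\Gamma .
\]
Hence $P(\widehat m_{n_j}=m^*)\to0$.\epf

\subsection{Proof of Theorem \ref{th_markov}}

On the states reachable from $0$, the chain is irreducible and aperiodic. It is positive recurrent, because an odd value is followed by an even one, and an even value is followed by $0$ with probability $\nu(0)>0$. Property (\ref{meanone}) holds by construction. For $1\le r<\chi$ we have $b(r-1)<\chi$, so
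\[
\E Y_0^r\le\sum_{k\text{ odd}}\nu(k)\big(k^r+y(k)^{r-1}\big)<\infty .
\]

Let $p=p_s(\chi)\in(1,2)$ and $\Sigma_n=\sum_{t=2}^n(Y_t-1)Y_{t-1}^s$. The terms with $Y_{t-1}$ even form a square integrable martingale, since $\chi>2$. Their sum is $O_P(\sqrt n)$.

Cut the trajectory after each even value at a time $t\ge0$. The successive blocks are i.i.d., of the form $(0)$ or $(k,Y')$ with $k$ odd. The terms with $Y_{t-1}$ odd add up to $Z_1+\cdots+Z_{N_n}$, where $Z_i$ equals $0$ or $(Y'-1)k^s$ according to the form of block $i$. Here $N_n$ is the number of blocks completed by time $n$, and $N_n/n$ converges a.s.\ to a positive constant.

The $Z_i$ are centered, and $P(Z_1<-x)=O(x^{-\chi/s})=o(x^{-p})$. As $x\to\infty$,
\[
P(Z_1>x)=\sum_{k\text{ odd}:\ (y(k)-1)k^s>x}\frac{\nu(k)}{y(k)}\sim Cx^{-(\chi+b)/(b+s)}=Cx^{-p},\qquad C>0 .
\]
So $n^{-1/p}(Z_1+\cdots+Z_n)$ converges to a centered non-degenerate $p$-stable law. By Anscombe's theorem for stable limits (Gut (2009), Section 1.3), this remains true, up to scale, when the number of terms is a random $N_n$ with $N_n/n$ tending to a positive constant. Hence $n^{-1/p}\Sigma_n$ converges in law to a variable $Z$ with a continuous distribution and $P(Z>0)>0$.

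We have $h(x+x^2)\le4x^2$ for all real $x$, and $h(x)\le x^2/2$ for $x\ge0$. Taking $x=vY_{t-1}^s$, we get for all $v$ with $(1,v)\in\Theta$,
\[
\Lambda_n((0,v))\ge v\Sigma_n-4v^2\sum_{t=2}^n(Y_t+1)Y_{t-1}^{2s}\ge v\Sigma_n-Cnv^2 .
\]
The last step holds a.s.\ for large $n$, since $\E[(Y_1+1)Y_0^{2s}]=2\E Y_0^{2s}<\infty$.

The value $v=\Sigma_n/(2Cn)$ tends to $0$. For large $n$ it is admissible in (\ref{famS}), and also in (\ref{famL}) if $\Sigma_n>0$. In these cases $R_n\ge\Sigma_n^2/(4Cn)$. On the other hand, (\ref{null}) with $\rho=2$ gives $R_n^*+\kappa_n=o_P(n^{2/p-1})$. Therefore $\liminf P(\widehat m\neq m^*)$ is at least $P(Z\neq0)=1$ for (\ref{famS}), and at least $P(Z>0)$ for (\ref{famL}).\epf

\subsection{Proof of Theorem \ref{th_other}}

We are in Case A of Section \ref{sec_pf_lower}, and we keep the same process and the same $v$. Since $\kappa_{n_j}=o(\Gamma)$, we may rescale the criterion so that $\omega(1)=1$.

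For large $j$, on $E_j$, all the observations are at most $n^{1/r}$. Thus
\[
\max_{2\le t\le n}vY_{t-1}^s\le n^{(1+s)/r+s\zeta-1}.
\]
The exponent is decreasing in $r\ge2$. It equals $-1/8$ at $(s,r)=(1/2,2)$ and $-1/9$ at $(s,r)=(1,3)$. So $0\le\Delta_t\le1$ for all $2\le t\le n$ when $j$ is large.

The gain at time $t$ is now $g_t=\int_1^{1+\Delta_t}(Y_t-x)\omega(x)\,dx$. As $\omega$ is Lipschitz on $[1,2]$, inequality (\ref{quad}) holds with a constant $A$ depending on $\omega$. On $T_2$ we have $Y_t\le2$, so (\ref{quad}) gives $g_t\ge-(1+3A)\Delta_t$. This only multiplies the last term of (\ref{rest}) by a constant, and step (iv) again gives $R_n\ge(1-o_P(1))\Gamma$.

Finally, with probability tending to one,
\[
R_n^*\le n\int_1^{\bar Y}(\bar Y-x)\omega(x)\,dx\le Cn(\bar Y-1)^2,
\]
so step (v) is unchanged.\epf

\end{document}
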